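\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\br{{\mathbf r}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\rank{\operatorname{rank}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Factorization norms of bounded low-rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max-quasinorm and the atomic M-norm serve as substitutes for rank in tensor completion. We ask how large they can be for a tensor of fixed order $d$ and rank $r$ with entries bounded by one. For matrices both are of order $r^{1/2}$. For the max-quasinorm the bound $r^{(d-1)/2}$ has been conjectured. We disprove this conjecture, by a power of $r$, for every $d\ge3$. We also improve the known upper bounds for both quantities. The new bounds are sharp for the multilinear rank in every order, and the bound for the M-norm is sharp for the rank in order three. As a consequence, minimization of the M-norm needs, in the worst case, exactly of order $r^2N$ random entries to learn a bounded $N\times N\times N$ tensor of rank $r$.
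\end{abstract}

\section{Introduction}

This paper is devoted to two measures of complexity of a tensor. Let $X=X_1\times\dots\times X_d$ be a product of finite sets, $d\ge2$. By a tensor we mean a real function $f$ on $X$. Its rank (CP rank) is the least $n$ for which
\begin{equation}\label{1.1}
f(x_1,\dots,x_d)=\sum_{k=1}^n\prod_{j=1}^d u^j_k(x_j).
\end{equation}
The max-quasinorm of $f$ is
$$
\|f\|_{\max}:=\inf\prod_{j=1}^d\max_{x_j}\Big(\sum_k u^j_k(x_j)^2\Big)^{1/2},
$$
with the infimum taken over representations (\ref{1.1}) of any length. Let $\Sigma$ be the set of products $s^1(x_1)\cdots s^d(x_d)$ of functions with values $\pm1$. The atomic M-norm is
$$
\|f\|_M:=\min\Big\{\sum_{s\in\Sigma}|c_s|:\ f=\sum_{s\in\Sigma}c_ss\Big\}.
$$
We are concerned with the quantities
$$
Q_d(r):=\sup\{\|f\|_{\max}:\ \rank f\le r,\ \|f\|_\infty\le1\},
$$
$$
A_d(r):=\sup\{\|f\|_M:\ \rank f\le r,\ \|f\|_\infty\le1\},
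$$
where the sets $X_j$ are arbitrary. Duplicating a slice of $f$ changes neither its rank nor any of these norms. Therefore all our examples can be given sides much longer than $r$. The order $d$ is fixed, and the constants in $\ll$, $\gg$, $\asymp$ depend only on $d$. We write $[N]:=\{1,\dots,N\}$.

Both measures were introduced by Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY}, who showed that they allow one to learn a low-rank tensor on $[N]^d$ from a number of entries linear in $N$. They have since been used for binary and ordinal observations \cite{GPY2}, \cite{LW} and for deterministic sampling \cite{HZ}, \cite{HLRZ}. The rank enters such guarantees through bounds on $Q_d(r)$ and $A_d(r)$.

For $d=2$ we deal with the max-norm of a matrix (see \cite{SS}). John's theorem and Grothendieck's inequality give $Q_2(r)\asymp A_2(r)\asymp r^{1/2}$ (see \cite{LMSS}). For $d\ge3$ it was proved in \cite{GPY} that $Q_d(r)\le r^{(d^2-d)/2}$ and $A_d(r)\le r^{3(d-1)/2}$, and the right dependence on $r$ was left open. The best bounds known to us are
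\begin{equation}\label{1.2}
Q_d(r)\le r^{(d^2-d-1)/2},\qquad A_d(r)\ll r^{(3d-5)/2}.
\end{equation}
The first is due to Harris and Zhu \cite{HZ}, and the second to Harris, L\'opez, Read and Zhu \cite{HLRZ}. The numerical experiments of \cite{GPY} led to the conjecture (see \cite{HZ}) that every additional variable costs a factor $r^{1/2}$, that is,
\begin{equation}\label{1.3}
Q_d(r)\le r^{(d-1)/2}.
\end{equation}

We begin with a lower bound. It shows that (\ref{1.3}) is false for all $d\ge3$, even if a constant depending on $d$ is allowed. Denote
$$
\delta_d:=\frac14\log_2\Big(\frac12\Big(1+\frac1{2d-3}\Big)^{2d-3}\Big).
$$
This sequence increases, $\delta_2=0$, and $\delta_3=\frac14\log_2\frac{32}{27}>0.06$.

\begin{Theorem}\label{T1.1} Let $d\ge3$ and $r\ge2$. Then
$$
Q_d(r)\gg r^{\frac{d-1}2+\delta_d}(\ln r)^{-3d/2}.
$$
\end{Theorem}

Next we turn to the upper bounds (\ref{1.2}). Let $E_j(f)$ be the span of the functions of $x_j$ obtained from $f$ by fixing all other variables. The vector of dimensions of these spaces is the multilinear (Tucker) rank of $f$. For $\br=(r_1,\dots,r_d)$, $1\le r_1\le\dots\le r_d$, define $Q(\br)$ and $A(\br)$ as above, with the condition $\rank f\le r$ replaced by $\dim E_j(f)\le r_j$, $j=1,\dots,d$. Denote
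$$
v(\br):=r_1\cdots r_{d-1}.
$$
In this setting we find the exact orders.

\begin{Theorem}\label{T1.2} For all $d\ge2$ and all $\br$
$$
Q(\br)\asymp v(\br)^{(d-1)/2},\qquad A(\br)\asymp v(\br)^{1/2}.
$$
The upper bounds hold with the constants $1$ and $6^{d-1}$, respectively.
\end{Theorem}

Since $\dim E_j(f)\le\rank f$, we obtain
\begin{equation}\label{1.4}
Q_d(r)\le r^{(d-1)^2/2},\qquad A_d(r)\ll r^{(d-1)/2}.
\end{equation}
This improves (\ref{1.2}) by the factors $r^{(d-2)/2}$ and $r^{d-2}$. For $d=3$ the second bound is final. Denote
$$
\gamma_d:=\log_2\Big(1+2\cos^{d+1}\frac\pi{d+1}\Big).
$$

\begin{Theorem}\label{T1.3} We have $A_3(r)\asymp r$. For all $d\ge3$ we have $A_d(r)\gg r^{\max(1,\gamma_d)}$.
\end{Theorem}

Here $\gamma_d>1$ for $d\ge7$, and $\gamma_d\to\log_23$. We have not found the exact exponents of $Q_d(r)$ for $d\ge3$ or of $A_d(r)$ for $d\ge4$. At the end of the paper we relate the exponent of $Q_3(r)$ to the exponent of matrix multiplication.

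Finally, we apply these results to completion. Let $X=[N]^d$ and let $x^1,\dots,x^m$ be independent points with distribution $\mu$. Let $\hat f$ be any tensor of least M-norm that agrees with $f$ at these points.

\begin{Theorem}\label{T1.4} Let $r_d\le N$ and $v:=v(\br)$. Let $F$ be the class of tensors $f$ on $[N]^d$ with $\|f\|_\infty\le1$ and multilinear rank at most $\br$.

{\rm (i)} For every $\mu$ and every $f\in F$
$$
\E\|f-\hat f\|_{L_1(\mu)}\ll(vN/m)^{1/2}.
$$

{\rm (ii)} There is $c=c(d)>0$ with the following property. If $\mu$ is uniform, $v\ge1/c$ and $1\le m\le cvN$, then for some $f\in F$, with probability at least $0.9$,
$$
\|f-\hat f\|_{L_1(\mu)}\ge2^{-d-1}.
$$
For $d=3$ both statements also hold, with $v=r^2$, for the class of tensors with $\|f\|_\infty\le1$ and $\rank f\le r\le N$.
\end{Theorem}

Thus for $d=3$ the sample complexity of this estimator at constant accuracy is of order $r^2N$. The bound (\ref{1.2}) gives $r^4N$, and the number of parameters in (\ref{1.1}) is $3rN$.

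Section 2 contains the lower bounds and Section 3 the upper bounds. Theorem \ref{T1.4} is proved in Section 4.

\section{The lower bounds}

The notations $\<f,g\>$ and $\|f\|_2$ refer to the uniform probability measure on $X$ or on $X_j$. Denote
$$
\|f\|_\sigma:=\max\{\<f,u^1\otimes\dots\otimes u^d\>:\ \|u^j\|_2\le1\},\qquad
\|b\|_*:=\max_{s\in\Sigma}\sum_{x\in X}b(x)s(x).
$$
A product of functions bounded by one is a convex combination of elements of $\Sigma$. By duality,
\begin{equation}\label{2.1}
\|f\|_M=\max\Big\{\sum_xb(x)f(x):\ \|b\|_*\le1\Big\}.
\end{equation}

The first lemma combines H\"older's inequality with the standard tail estimate of Stechkin.

\begin{Lemma}\label{L2.1} Let $\|f\|_{\max}<R$. Then $f$ is a finite sum $\sum_kc_kg_k$, where each $g_k$ is a product of univariate functions, $\|g_k\|_2=1$, $c_k\ge0$, and
$$
\sum_{k>n}c_k\le R(n+1)^{1-d/2},\qquad n=0,1,\dots.
$$
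\end{Lemma}
\begin{proof} Take a representation (\ref{1.1}) which shows that $\|f\|_{\max}<R$. Put $c_k:=\prod_j\|u^j_k\|_2$ and arrange the terms so that $c_1\ge c_2\ge\dots$. By H\"older's inequality
$$
\sum_kc_k^{2/d}\le\prod_{j=1}^d\Big(\sum_k\|u^j_k\|_2^2\Big)^{1/d}\le R^{2/d}.
$$
Hence $c_k\le R(n+1)^{-d/2}$ for $k>n$, and
$$
\sum_{k>n}c_k\le\big(R(n+1)^{-d/2}\big)^{1-2/d}R^{2/d}=R(n+1)^{1-d/2}.
$$
\end{proof}

We say that $f$ is $K$-flat if $\|Pf\|_2^2\le(n/K)\|f\|_2^2$ for every $n$ and every orthogonal projection $P$ of rank $n$ in $L_2(X_1)$, acting in the variable $x_1$. If the slices $f(x_1,\cdot)$ are pairwise orthogonal and have equal norms, then their Gram matrix is a multiple of the identity, and $f$ is $|X_1|$-flat.

\begin{Lemma}\label{L2.2} If $f\ne0$ is $K$-flat, then
$$
\|f\|_{\max}\ge\frac12\Big(\frac K2\Big)^{d/2-1}\frac{\|f\|_2^2}{\|f\|_\sigma}.
$$
\end{Lemma}
\begin{proof} Take $R>\|f\|_{\max}$ and the representation from Lemma \ref{L2.1}. Let $n:=\lfloor K/2\rfloor$, and let $P$ be the projection onto the span of the first factors of $g_k$, $k\le n$. Then $(I-P)g_k=0$ for $k\le n$. For $k>n$ the function $(I-P)g_k$ is a product of norm at most one. Therefore
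$$
\frac12\|f\|_2^2\le\<f,(I-P)f\>=\sum_{k>n}c_k\<f,(I-P)g_k\>\le\|f\|_\sigma R(n+1)^{1-d/2}.
$$
It remains to note that $n+1\ge K/2$.
\end{proof}

We pass from the $L_2$ norm to the uniform norm by a random rotation.

\begin{Lemma}\label{L2.3} For any $f$ there are orthogonal operators $O_j$ in $L_2(X_j)$ such that $g:=(O_1\otimes\dots\otimes O_d)f$ satisfies
$$
\|g\|_\infty\le e(2+\ln|X|)^{d/2}\|f\|_2.
$$
\end{Lemma}
\begin{proof} Let the $O_j$ be independent and Haar distributed. For a fixed $x$ we have $g(x)=\<f,\theta_1\otimes\dots\otimes\theta_d\>$, where the vectors $\theta_j:=O_j^{-1}(|X_j|{\bf 1}_{\{x_j\}})$ are independent and uniform on the spheres of radii $|X_j|^{1/2}$. A standard Gaussian vector in $L_2(X_j)$ can be written as $\xi_j=\rho_j\theta_j$, where $\rho_j\ge0$ is independent of $\theta_j$ and $\E\rho_j^2=1$. For $q\ge2$ we have $\E\rho_j^q\ge1$. The moment inequality for Gaussian polynomials of degree $d$ now gives
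$$
\E|g(x)|^q\le\E|\<f,\xi_1\otimes\dots\otimes\xi_d\>|^q\le\big(q^{d/2}\|f\|_2\big)^q.
$$
We sum over $x$ and take $q:=2+\ln|X|$.
\end{proof}

These operators preserve rank, flatness, $\|\cdot\|_2$ and $\|\cdot\|_\sigma$. Applying Lemma \ref{L2.2} to $g/\|g\|_\infty$ we obtain the following statement.

\begin{Corollary}\label{C2.1} If $f\ne0$ is $K$-flat and $\rank f\le r$, then
$$
Q_d(r)\gg K^{d/2-1}\frac{\|f\|_2}{\|f\|_\sigma}(2+\ln|X|)^{-d/2}.
$$
\end{Corollary}

The ratio $\|f\|_2/\|f\|_\sigma$ does not change if counting measures are used in both norms. For matrices it is at most $r^{1/2}$. For tensors it can exceed $r^{1/2}$ already when $r=2$ (see \cite{EU}). We need it to exceed $r^{1/2}$ by a power of $r$ while $K$ stays close to $r$. Our example is the indicator of set partitions with one part of half size.

The next inequality belongs to the family of Brascamp--Lieb inequalities studied in \cite{CLL} and \cite{BCLM}. We give a direct proof. The convexity used in it is the concavity of the Bethe entropy found by Vontobel \cite{V}.

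\begin{Lemma}\label{L2.4} Let $p_1,\dots,p_d>0$, $\sum p_j=1$. Form a random partition $(S_1,\dots,S_d)$ of $[\ell]$ by placing each element independently in $S_j$ with probability $p_j$. Then for any nonnegative functions $F_j$ of a set
$$
\E\prod_{j=1}^dF_j(S_j)\le\prod_{j=1}^d\big(\E F_j(S_j)^2\big)^{1/2}.
$$
\end{Lemma}
\begin{proof} Let $\ell=1$. By continuity and homogeneity we may assume that $F_j(\emptyset)=1$ and $F_j(\{1\})=y_j>0$. Denote $Z:=\sum_jp_jy_j$ and $q_j:=p_jy_j/Z$. We must prove that
\begin{equation}\label{2.2}
Z^2\le\prod_j(1-p_j+p_jy_j^2).
\end{equation}
By concavity of the logarithm
$$
\ln(1-p_j+p_jy_j^2)\ge(1-q_j)\ln\frac{1-p_j}{1-q_j}+q_j\ln\frac{p_jy_j^2}{q_j}.
$$
Since $p_jy_j^2/q_j=Z^2q_j/p_j$, the sum of the right sides equals $2\ln Z+\Phi(q)$, where
$$
\Phi(q):=\sum_j\Big(q_j\ln\frac{q_j}{p_j}-(1-q_j)\ln\frac{1-q_j}{1-p_j}\Big).
$$
We check that $\Phi\ge0$ on the open probability simplex. We have $\Phi(p)=0$. All partial derivatives at $p$ equal $2$, so the derivative at $p$ vanishes in every direction $h$ with $\sum h_j=0$. The second derivative at a point $q$ in such a direction is
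$$
D-\sum_j\frac{h_j^2}{1-q_j},\qquad D:=\sum_j\frac{h_j^2}{q_j}.
$$
By the Cauchy inequality $h_j^2=(\sum_{i\ne j}h_i)^2\le(1-q_j)(D-h_j^2/q_j)$, which is equivalent to $h_j^2/(1-q_j)\le q_jD$. Summing over $j$ we see that $\Phi$ is convex on the simplex. This proves (\ref{2.2}).

For $\ell>1$ we fix the places of the first $\ell-1$ elements and apply the case $\ell=1$ to the last element. Then we apply the induction assumption to the functions
$$
\big((1-p_j)F_j(S)^2+p_jF_j(S\cup\{\ell\})^2\big)^{1/2},\qquad S\subset[\ell-1].
$$
\end{proof}

{\bf Proof of Theorem \ref{T1.1}.} Since $Q_d(r)\ge1$, we may assume that $r$ is large. Let $\ell$ be the largest multiple of $2(d-1)$ with $2^\ell\le r$. Then $2^\ell\asymp r$. Set
$$
p_1:=\frac12,\qquad p_2=\dots=p_d:=\frac1{2(d-1)},\qquad k_j:=p_j\ell.
$$
Let $X_j$ be the family of $k_j$-element subsets of $[\ell]$. Define $f(S_1,\dots,S_d):=1$ if these sets form a partition of $[\ell]$, and $f(S_1,\dots,S_d):=0$ otherwise.

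First, we bound the rank. Since $\sum k_j=\ell$, the sets form a partition exactly when they cover $[\ell]$. The inclusion--exclusion formula (compare \cite{BHK}) gives
$$
f(S_1,\dots,S_d)=\sum_{T\subset[\ell]}(-1)^{|T|}\prod_{j=1}^d{\bf 1}[S_j\cap T=\emptyset].
$$
Thus $\rank f\le2^\ell\le r$.

Second, in a partition the set $S_1$ is determined by the other sets. So the slices $f(S_1,\cdot)$ have disjoint supports of equal size, and $f$ is $K$-flat with
$$
K=\binom\ell{\ell/2}\ge\frac{2^\ell}{\ell+1}.
$$

Third, we estimate the ratio of the norms. Take functions $u^j$ on $X_j$ with $\sum_Su^j(S)^2=1$. Apply Lemma \ref{L2.4} to $F_j:=|u^j|$, extended by zero to sets of other sizes. We obtain
$$
\prod_jp_j^{k_j}\sum_{S_1,\dots,S_d}f(S_1,\dots,S_d)\prod_j|u^j(S_j)|\le\prod_j\big(p_j^{k_j}(1-p_j)^{\ell-k_j}\big)^{1/2}.
$$
The sum of squares of the values of $f$ is $\ell!/(k_1!\cdots k_d!)$. Hence
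$$
\frac{\|f\|_2^2}{\|f\|_\sigma^2}\ge\Big(\frac{\ell!}{k_1!\cdots k_d!}\prod_jp_j^{k_j}\Big)\prod_j(1-p_j)^{-(1-p_j)\ell}.
$$
The first factor is the largest probability in a multinomial distribution with at most $(\ell+1)^d$ outcomes, so it is at least $(\ell+1)^{-d}$. Also,
$$
\prod_j(1-p_j)^{-(1-p_j)}=2^{1/2}\Big(1+\frac1{2d-3}\Big)^{(2d-3)/2}=2^{1+2\delta_d}.
$$
Since $|X|\le2^{d\ell}$, Corollary \ref{C2.1} gives
$$
Q_d(r)\gg\Big(\frac{2^\ell}{\ell}\Big)^{d/2-1}2^{\ell(1/2+\delta_d)}\ell^{-d/2}\ell^{-d/2}\gg r^{\frac{d-1}2+\delta_d}(\ln r)^{-3d/2}.
$$
Theorem \ref{T1.1} is proved.

\medskip
We now consider sign tensors, that is, tensors with values $\pm1$. For a sign tensor denote $\beta(f):=\max_{s\in\Sigma}\<f,s\>$. Since $\<f,f\>=1$, we have
\begin{equation}\label{2.3}
\|f\|_M\ge1/\beta(f).
\end{equation}
We use two known results. The first is due to Maurey (see \cite{P}) and the second to Warren \cite{W}. For an earlier use of sign patterns in lower bounds for tensor approximation see \cite{M}.

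\begin{Lemma}\label{L2.5} Let $h=\sum_kc_kg_k$ in a Hilbert space, $\|g_k\|\le1$. For each $n\ge1$ there is a linear combination of at most $n$ of the $g_k$ within distance $n^{-1/2}\sum_k|c_k|$ of $h$.
\end{Lemma}

\begin{Lemma}\label{L2.6} A system of $V$ polynomials of degree at most $d$ in $L\le V$ real variables takes at most $(4edV/L)^L$ sign patterns from $\{-1,1\}^V$.
\end{Lemma}

\begin{Theorem}\label{T2.1} Let $X_j=[r_j]$ and $v:=v(\br)$. There are sign tensors $f$ and $f'$ on $X$ such that
$$
\beta(f)\le(2d/v)^{1/2},\qquad\|f'\|_{\max}\gg v^{(d-1)/2}.
$$
\end{Theorem}
\begin{proof} Denote $V:=|X|=vr_d$. Let the values of $f$ be independent random signs. By Hoeffding's inequality, for a fixed $s\in\Sigma$ the probability that $\<f,s\>>(2d/v)^{1/2}$ is at most $e^{-dr_d}$. Since $|\Sigma|\le2^{dr_d}$, the required $f$ exists.

Choose $\eta=\eta(d)\in(0,1]$ such that $t\ln(4ed/t)<1/8$ for $0<t\le\eta$, and put $n:=\lfloor\eta v/(2d)\rfloor$. If $n=0$, then $v\ll1$. In this case any sign tensor will do, because $\|f'\|_{\max}\ge\|f'\|_2=1$ by Lemma \ref{L2.1}.

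Let $n\ge1$. The values of a tensor of rank at most $2n$ are polynomials of degree $d$ in $L:=2ndr_d\le\eta V$ variables, some of which may be unused. By Lemma \ref{L2.6} they take fewer than $e^{V/8}$ sign patterns. A Hamming ball of radius $V/4$ contains at most $2^Ve^{-V/8}$ sign tensors. Therefore some sign tensor $f'$ differs from each of these patterns at more than $V/4$ points. It follows that
\begin{equation}\label{2.4}
\|f'-g\|_2\ge1/2
\end{equation}
for every $g$ of rank at most $2n$ without zero values. By continuity (\ref{2.4}) holds for every $g$ of rank at most $2n$.

Take $R>\|f'\|_{\max}$. We keep the first $n$ terms in Lemma \ref{L2.1} and apply Lemma \ref{L2.5} to the remaining ones. This gives $g$ of rank at most $2n$ with $\|f'-g\|_2\le Rn^{-(d-1)/2}$. By (\ref{2.4}) we get $R\ge\frac12n^{(d-1)/2}\gg v^{(d-1)/2}$.
\end{proof}

\begin{Theorem}\label{T2.2} Let $d\ge3$, $r=2^\ell$ and $|X_j|=r$ for all $j$. There are sign tensors $f$ and $f'$ on $X$ of rank at most $r$ such that
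$$
\beta(f)\le1/r,\qquad\|f'\|_M\ge r^{\gamma_d}.
$$
\end{Theorem}
\begin{proof} Identify each $X_j$ with $\{0,1\}^\ell$. Let $w_y(x):=(-1)^{x\cdot y}$ be the Walsh functions. Define
$$
f(x):=w_{x_2}(x_1)w_{x_2}(x_3)=\sum_yw_y(x_1){\bf 1}[x_2=y]w_y(x_3).
$$
Its rank is at most $r$. For $s\in\Sigma$ the Cauchy inequality and Parseval's identity give
$$
\<f,s\>\le\frac1r\sum_y|\<s^1,w_y\>||\<s^3,w_y\>|\le\frac1r.
$$

For $t\in\{0,1\}^d$ put $\varphi(t):=2t_1\cdots t_d-1$, and define
$$
f'(x):=\prod_{i=1}^\ell\varphi(x_{1,i},\dots,x_{d,i}).
$$
Expanding the product we see that $\rank f'\le2^\ell$. We construct a functional for (\ref{2.1}). It is the amplitude of a quantum query algorithm (compare \cite{ABP}), built on the small rotations used in \cite{KWHZK}.

Let $U$ be the rotation of $\R^2$ by $\pi/(d+1)$. Let $P_0,P_1$ be the two coordinate projections, and let $z$ be a unit vector with $P_1z=z$. Set
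$$
\psi(t):=z^TUP_{t_d}U\cdots UP_{t_1}Uz,\qquad b(x):=\prod_{i=1}^\ell\psi(x_{1,i},\dots,x_{d,i}).
$$
Then $\sum_t\psi(t)=z^TU^{d+1}z=-1$ and $\psi(1,\dots,1)=\cos^{d+1}\frac\pi{d+1}$. Hence
$$
\sum_xb(x)f'(x)=\Big(\sum_t\psi(t)\varphi(t)\Big)^\ell=r^{\gamma_d}.
$$
For $s\in\Sigma$ put $D_j:=\sum_ys^j(y)P_{y_1}\otimes\dots\otimes P_{y_\ell}$. This is a diagonal matrix with entries $\pm1$. With $W:=U^{\otimes\ell}$ we have
$$
\sum_xb(x)s(x)=(z^{\otimes\ell})^TWD_dW\cdots WD_1Wz^{\otimes\ell}\le1,
$$
because all the matrices are orthogonal. Thus $\|b\|_*\le1$, and (\ref{2.1}) completes the proof.
\end{proof}

\section{Upper bounds. Proof of Theorems \ref{T1.2} and \ref{T1.3}}

We choose bases with the help of a theorem of Kiefer and Wolfowitz \cite{KW}, which is a form of John's theorem.

\begin{Lemma}\label{L3.1} Let $E$ be an $r$-dimensional space of real functions on a finite set. There are a probability measure $\nu$ on this set and a basis $a_1,\dots,a_r$ of $E$, orthonormal in $L_2(\nu)$, such that $\sum_ka_k(x)^2\le r$ for all $x$.
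\end{Lemma}

The next lemma is a multilinear inequality of Grothendieck type. It is closely related to the results on multiple summing operators in \cite{BPV}. We prove it by applying the classical truncation argument (see \cite{DJT}, Ch.~1) to one variable at a time.

\begin{Lemma}\label{L3.2} Let $H_1,\dots,H_{d-1}$ be finite-dimensional Euclidean spaces. Let the maps $a^j:X_j\to H_j$ and $G:X_d\to H_1\otimes\dots\otimes H_{d-1}$ take values in the Euclidean unit balls. Then the inner product
$$
g(x):=\big(G(x_d),\,a^1(x_1)\otimes\dots\otimes a^{d-1}(x_{d-1})\big)
$$
satisfies $\|g\|_M\le6^{d-1}$.
\end{Lemma}
\begin{proof} Fix $b$ with $\|b\|_*\le1$. Let ${\mathcal G}_j$ be the set of all functions $g$ of the above form with $H_i=\R$ for $i>j$. Denote
$$
B_j:=\sup_{g\in{\mathcal G}_j}\sum_xb(x)g(x).
$$
We have $B_0\le1$ and $B_j\le\sum_x|b(x)|<\infty$. By (\ref{2.1}) it suffices to prove that $B_j\le6B_{j-1}$ for $1\le j\le d-1$.

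Take $g\in{\mathcal G}_j$ with $H_j=\R^n$. Let $H'$ be the tensor product of the other spaces $H_i$, and let $a'(x)\in H'$ be the tensor product of the other vectors $a^i(x_i)$. Denote by $G_k(x_d)\in H'$, $k\in[n]$, the components of $G(x_d)$. For $\varepsilon$ uniform on $\{-1,1\}^n$ set
$$
\phi(x_j,\varepsilon):=\sum_k\varepsilon_ka^j_k(x_j),\qquad\Gamma(x_d,\varepsilon):=\sum_k\varepsilon_kG_k(x_d).
$$
Then $g(x)=\E(\phi\Gamma,a'(x))$.

Let $Z$ be either of these two sums. Then $\E|Z|^2\le1$, and direct expansion gives $\E|Z|^4\le3$. Put $Z_1:=Z\min(1,\sqrt3/|Z|)$ and $Z_2:=Z-Z_1$. We have $|Z_2|=(|Z|-\sqrt3)_+\le|Z|^2/(4\sqrt3)$. Thus
$$
|Z_1|\le\sqrt3,\qquad\E|Z_1|^2\le1,\qquad\E|Z_2|^2\le1/16.
$$
Write $\phi\Gamma=\phi_1\Gamma_1+\phi_1\Gamma_2+\phi_2\Gamma$. For each fixed $\varepsilon$ the function $(\phi_1\Gamma_1,a')$ belongs to $3{\mathcal G}_{j-1}$. The functions $\E(\phi_1\Gamma_2,a')$ and $\E(\phi_2\Gamma,a')$ belong to $\frac14{\mathcal G}_j$, with $L_2(\{-1,1\}^n)$ in the role of $H_j$. Therefore $B_j\le3B_{j-1}+\frac12B_j$, as required.
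\end{proof}

{\bf Proof of Theorem \ref{T1.2}.} Every tensor on $[r_1]\times\dots\times[r_d]$ has multilinear rank at most $\br$. So the lower bounds follow from Theorem \ref{T2.1} and (\ref{2.3}).

Let $f\ne0$, $\|f\|_\infty\le1$ and $n_j:=\dim E_j(f)\le r_j$. Denote $n:=n_1\cdots n_{d-1}\le v(\br)$. We expand $f$ in all variables except the last one, as is done for trigonometric polynomials in \cite{BT}, Lemma 4.4. For $j<d$ let $\nu_j$ and $a^j_1,\dots,a^j_{n_j}$ be given by Lemma \ref{L3.1} for $E_j(f)$. For each $x_d$ the slice $f(\cdot,x_d)$ belongs to $E_1(f)\otimes\dots\otimes E_{d-1}(f)$. Hence
\begin{equation}\label{3.1}
f(x)=\sum_{k\in[n_1]\times\dots\times[n_{d-1}]}a^1_{k_1}(x_1)\cdots a^{d-1}_{k_{d-1}}(x_{d-1})G_k(x_d).
\end{equation}
By Parseval's identity
\begin{equation}\label{3.2}
\sum_kG_k(x_d)^2=\int f(\cdot,x_d)^2\,d\nu_1\cdots d\nu_{d-1}\le1.
\end{equation}
For $j<d$ each function $a^j_i$ occurs in $n/n_j$ terms of (\ref{3.1}). Therefore
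$$
\sum_ka^j_{k_j}(x_j)^2=\frac n{n_j}\sum_{i=1}^{n_j}a^j_i(x_j)^2\le n.
$$
Together with (\ref{3.2}) this gives $\|f\|_{\max}\le n^{(d-1)/2}$.

Next, the vectors $n_j^{-1/2}(a^j_i(x_j))_{i=1}^{n_j}$ lie in the unit balls. By (\ref{3.1}) and (\ref{3.2}), Lemma \ref{L3.2} applies to $n^{-1/2}f$. It gives $\|f\|_M\le6^{d-1}n^{1/2}$. Theorem \ref{T1.2} is proved.

\medskip
{\bf Proof of Theorem \ref{T1.3}.} The upper bound for $d=3$ is contained in (\ref{1.4}). The lower bounds follow from (\ref{2.3}) and Theorem \ref{T2.2}, applied with the largest power of two not exceeding $r$.

\section{Completion from random entries}

In this section we prove Theorem \ref{T1.4}. The lower bound rests on the fact that any bounded data on a small sample have an interpolant of small M-norm. We begin with two lemmas. The first is a dual form of Littlewood's mixed norm inequality.

\begin{Lemma}\label{L4.1} Let $\Omega=\Omega_1\cup\Omega_2\subset X$. Suppose that for $j=1,2$ no more than $\Delta$ points of $\Omega_j$ have the same $j$th coordinate. Then any function $y:\Omega\to[-1,1]$ has an extension $g$ to $X$ with
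$$
\|g\|_M\le2^{(d+1)/2}\Delta^{1/2}.
$$
\end{Lemma}
\begin{proof} Let $b$ be supported on $\Omega$ and let $j\in\{1,2\}$. Choose the signs $s^i$, $i\ne j$, at random, and then choose the best $s^j$. We use Khinchin's inequality $\E|\sum\varepsilon_kc_k|\ge2^{-1/2}(\sum c_k^2)^{1/2}$ (see \cite{Sz}) in each of the $d-1$ variables, together with Minkowski's inequality. It gives
$$
2^{(d-1)/2}\|b\|_*\ge\sum_{t\in X_j}\Big(\sum_{x:\,x_j=t}b(x)^2\Big)^{1/2}\ge\Delta^{-1/2}\sum_{x\in\Omega_j}|b(x)|.
$$
Hence $\sum_{x\in\Omega}b(x)y(x)\le2^{(d+1)/2}\Delta^{1/2}\|b\|_*$. It remains to extend this functional of $b$ by the Hahn--Banach theorem and to use (\ref{2.1}).
\end{proof}

The second lemma is a standard fact on orientations of a random graph.

\begin{Lemma}\label{L4.2} Let $x^1,\dots,x^m$ be independent and uniform on $[N]^d$. With probability at least $0.9$ the set of these points satisfies the assumption of Lemma \ref{L4.1} with $\Delta:=\lceil8m/N\rceil+1$.
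\end{Lemma}
\begin{proof} Regard $x^i$ as an edge joining $x^i_1$ and $x^i_2$ in a bipartite multigraph with $2N$ vertices. It suffices to assign each edge to one of its ends so that no vertex receives more than $\Delta$ edges. By Hall's theorem this is possible if, for every $t$, each set of $t$ vertices spans at most $\Delta t$ edges.

Denote $\tau:=t/(2N)\le1$. There are at most $(e/\tau)^t$ such sets. An edge lies in a given set with probability at most $\tau^2$. Since $\Delta\ge\max(2,8m/N)$, the set spans at least $\Delta t$ edges with probability at most
$$
\Big(\frac{em\tau^2}{\Delta t}\Big)^{\Delta t}\le\Big(\frac{e\tau}{16}\Big)^{2t}.
$$
Thus the probability of failure does not exceed $\sum_{t\ge1}(e^3/256)^t<0.1$.
\end{proof}

{\bf Proof of Theorem \ref{T1.4}.} For (i) we follow the Rademacher argument of \cite{GPY}. Let $R:=\|f\|_M$. The tensor $\hat f-f$ vanishes on the sample and has M-norm at most $2R$. By symmetrization and the contraction principle (see \cite{LT}), with independent random signs $\varepsilon_i$,
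\begin{align*}
\E\|f-\hat f\|_{L_1(\mu)}&\le\E\sup_{\|h\|_M\le2R}\Big(\int|h|\,d\mu-\frac1m\sum_{i=1}^m|h(x^i)|\Big)\\
&\le4R\,\E\max_{s\in\Sigma}\frac1m\sum_{i=1}^m\varepsilon_is(x^i)\le4R\Big(\frac{2\ln|\Sigma|}m\Big)^{1/2}.
\end{align*}
We have $\ln|\Sigma|\le dN$, and $R\ll v^{1/2}$ by Theorem \ref{T1.2}. This proves (i) for both classes.

For (ii) take a sign tensor $f_0$ on $X_1\times\dots\times X_d$, $|X_j|\le N$, with $\beta(f_0)\ll v^{-1/2}$. For the multilinear rank it is given by Theorem \ref{T2.1}. For the rank and $d=3$ it is given by Theorem \ref{T2.2}, applied with the largest power of two not exceeding $r$. Choose maps $\pi_j:[N]\to X_j$ whose fibers have at least $N/(2|X_j|)$ points each. The tensor
$$
f(x):=f_0(\pi_1(x_1),\dots,\pi_d(x_d))
$$
belongs to the class under consideration.

Let $\nu_j$ be the probability measure on $[N]$ which gives equal mass to the fibers of $\pi_j$ and is uniform on each fiber. The product $\nu$ of these measures satisfies $\nu\le2^d\mu$. Averaging an element $s\in\Sigma$ over the fibers we obtain a product of functions bounded by one. Therefore $|\int fs\,d\nu|\le\beta(f_0)$.

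By Lemmas \ref{L4.1} and \ref{L4.2} and the definition of $\hat f$, with probability at least $0.9$ we have $\|\hat f\|_M\ll(m/N+1)^{1/2}$. In this case
$$
\Big|\int f\hat f\,d\nu\Big|\le\beta(f_0)\|\hat f\|_M\ll\Big(\frac m{vN}+\frac1v\Big)^{1/2}\le(2c)^{1/2}.
$$
For small enough $c(d)$ the left side is at most $1/2$, and
$$
2^d\|f-\hat f\|_{L_1(\mu)}\ge\int f(f-\hat f)\,d\nu\ge\frac12.
$$
Theorem \ref{T1.4} is proved.

\medskip
{\bf On the remaining gap.} For $d=3$, Theorem \ref{T1.1} and (\ref{1.4}) place the exponent of $Q_3(r)$ between $1.06$ and $2$. We show that an upper bound close to the left end would have a strong consequence. Let $X_1=X_2=X_3=[n]^2$, and let $f$ be the tensor of coefficients of the form $\operatorname{tr}(ABC)$ on $n\times n$ matrices. Its rank is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. It has $n^3$ values equal to one, and its slices have disjoint supports of equal size. So it is $n^2$-flat. Since $|\operatorname{tr}(ABC)|$ does not exceed the product of the Frobenius norms, we have $\|f\|_2/\|f\|_\sigma\ge n^{3/2}$. Corollary \ref{C2.1} gives
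$$
Q_3(\rank f)\gg n^{5/2}(\ln n)^{-3/2},\qquad n\ge2,
$$
and we arrive at the following statement.

\begin{Theorem}\label{T4.1} If $Q_3(r)\ll r^\alpha$, then $\omega\ge5/(2\alpha)$. In particular, such a bound with $\alpha<5/4$ would imply $\omega>2$.
\end{Theorem}

\end{document}
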